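# Exact Asymptotics of the Inertial Bregman Proximal DC Algorithm for Generalized DC Programming without Boundedness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pan, Zhou, He and Ling proposed an inertial Bregman proximal DC algorithm and studied its convergence for bounded iterates and an objective that is bounded below. We remove both hypotheses and determine the asymptotic behaviour of every run, for data definable in a polynomially bounded o-minimal structure, such as semialgebraic data. The primal-dual iterates $\omega^k$ converge linearly, or diverge at least geometrically, or satisfy $\|\omega^k-\omega^\star\|\asymp k^\gamma$ for some $\gamma\ne0,1/2$. In the last case, if the kernel is definable and the inertial parameters converge at a power rate, the rescaled sequence $k^{-\gamma}(\omega^k-\omega^\star)$ has finite length and a nonzero limit. This is an analogue of Thom's gradient conjecture, at finite points and at infinity, for a nonsmooth inertial splitting method. We also correct the original parameter condition and apply the result to matrix and tensor completion.

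**Keywords.** Difference-of-convex programming; Bregman distance; inertial algorithm; gradient conjecture; data completion.

**2020 Mathematics Subject Classification.** 65K10, 90C26, 03C64.

## 1. Introduction

This paper concerns the generalized difference-of-convex (DC) program
$$\min_{x\in\mathbb R^n}\ \Phi(x):=f(x)-g(x)+h(x),\tag{1.1}$$
where $f$ is proper and lower semicontinuous, $g$ is finite and convex, and $h=h^+-h^-$ is smooth.

Many methods for (1.1) linearize the concave part and then take an extrapolated proximal step [12, 16], possibly with a Bregman distance [4, 15]. Others replace the choice of a subgradient $\xi$ of $g$ by a proximal step on the conjugate $g^*$ [2, 9]. The inertial Bregman proximal DC algorithm (iBPDCA) of Pan, Zhou, He and Ling [14] combines these ideas. Their main result [14, Theorem 3.6] assumes that $\Phi$ is bounded below, that the iterates $\omega^k=(x^k,\xi^k)$ are bounded, and that a merit function has the Kurdyka-Łojasiewicz (KŁ) property. It asserts that $\{\omega^k\}$ has finite length and that $x^k$ tends to a critical point.

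The KŁ method leaves two questions open. For a convergent run it bounds the error from above [1, 2], but gives neither the true rate nor the direction of approach. For an unbounded run it shows only that the norm tends to infinity. The second question arises in practice: both completion models of [14] admit unbounded runs.

Much more is known for smooth gradient flows. Kurdyka, Mostowski and Parusiński [10] proved Thom's conjecture that a convergent analytic gradient trajectory has a limiting secant; see [11] for o-minimal extensions. Grandjean [8] and Do, Jentzen and Kuckuck [5] treated trajectories that escape to infinity. Choi and Hung [3] obtained rates and directions for analytic evolution equations, and the recent preprints [17, 18] establish non-oscillation of gradient trajectories. These results do not apply to iBPDCA. Its step size is fixed, its objective may be discontinuous, and its descent inequality loses a constant factor, whereas the argument of [10] uses the exact rate of energy dissipation.

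We prove the corresponding theorem for iBPDCA (Theorem 3.7). For example, with semialgebraic data and constant inertia, every run that neither converges linearly nor diverges at least geometrically satisfies
$$\omega^k=\omega^\star+k^\gamma u^k,\qquad \sum_k\|u^{k+1}-u^k\|<\infty,\qquad \lim_k u^k\neq0,$$
with $\gamma$ rational. Neither the iterates nor the objective values are assumed bounded. To our knowledge, no such result was available for nonsmooth DC algorithms.

From [10] we borrow the characteristic exponents $l$ and the idea of dividing the energy by the $l$-th power of a radius. The main new step is Lemma 3.5. There we test the two subproblems against an approximate dilation of the current iterate, and we use a radius built from the kernel and $g^*$. The radial terms then cancel to leading order, so the lost constant affects only the deviation from self-similar motion.

Two hypotheses differ from those of [14]. We assume definability, since the KŁ property alone does not give power laws (Remark 3.8). We also bound the inertia, since the parameter rule of [14] allows nonconvergent bounded runs (Remark 3.1).

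Section 2 collects the geometric tools. Section 3 recalls the algorithm and proves the main theorem. Section 4 treats data completion, and Section 5 concludes.

## 2. Preliminaries

We write $\widehat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials. A point $x$ is *critical* for $\Phi$ if $0\in\partial f(x)-\partial g(x)+\nabla h(x)$. The Bregman distance of $\chi$ is $\mathscr B_\chi(x,y)=\chi(x)-\chi(y)-\langle\nabla\chi(y),x-y\rangle$. The letters $c,C$ denote positive constants that may change, and $A\asymp B$ means $cB\le A\le CB$.

If $w\in\widehat\partial F(y(s))$ and both $y$ and $F\circ y$ are differentiable at $s$, then
$$(F\circ y)'(s)=\langle w,y'(s)\rangle.\tag{2.1}$$
This follows by applying the definition of $\widehat\partial$ on both sides of $s$.

**Definition 2.1.** We fix a polynomially bounded o-minimal structure on the real field [6] and call its sets and maps *definable*. Its field of exponents $\mathbb K$ consists of those $q$ for which $s\mapsto s^q$ is definable on $(0,\infty)$.

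The semialgebraic sets and the globally subanalytic sets are examples, both with $\mathbb K=\mathbb Q$. We use the following facts.

* **(D1)** [6] First-order formulas in definable data define definable sets. Cell decomposition and definable choice hold. A definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded in a definable family.
* **(D2)** [13] As $R\to0^+$ or $R\to\infty$, a definable function $F(R)$ either vanishes eventually or is asymptotic to $AR^q$ with $A\ne0$ and $q\in\mathbb K$.
* **(D3)** [7] The domain of a definable function $\varphi(R,P)$ splits into finitely many definable sets, on each of which $\varphi=A(R)|P-\zeta(R)|^qU(R,P)$. Here $A,\zeta,U$ are definable, $q\in\mathbb K$, and $1/2\le U\le 3/2$.

Suppose that $F(R)=O(R^q)$ is definable, $q\in\mathbb K$, and $\mu=\mu(R)\to0$. Then
$$RF'(R)=qF(R)+o(R^q),\qquad F((1+\mu)R)=(1+q\mu)F(R)+o(|\mu|R^q).\tag{2.2}$$
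Indeed, $R(R^{-q}F)'$ has a limit, which must be zero because $R^{-q}F$ is bounded. The second formula follows from the mean value theorem.

Below, $S$ is a definable set and all maps on it are definable. We write $|dF|\le m\|dY\|$ if $|F'|\le m\|Y'\|$ along each definable curve in $S$, except at finitely many parameter values.

Given $R:S\to(0,\infty)$, we fix one *end*: either $R\to0$, with $\varepsilon:=R$, or $R\to\infty$, with $\varepsilon:=1/R$. An *arc* is a definable curve in $S$, parametrized by $R$, along which $\varepsilon\to0$. *Near the end* means at all points where $\varepsilon$ is sufficiently small.

The next two lemmas are standard consequences of curve selection.

**Lemma 2.2.** *If $\lim F\le0$ along every arc, then there is a rational $a>0$ such that $F\le\varepsilon^a$ near the end.*

*Proof.* Let $F_0(s)$ be the supremum of $0$ and the values of $\min\{F,1\}$ on $\{\varepsilon=s\}$. If $F_0(s)>0$ for small $s$, definable choice gives an arc with $F\ge F_0(\varepsilon)/2$. Hence $F_0(s)\to0$, and (D2) applies. ∎

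**Lemma 2.3.** *Let $m\ge0$, let $Y$ be bounded, and suppose $|dF|\le m\|dY\|$. For each $F_\star\in\mathbb R$ there is $\nu\in[1/2,1)$ such that $|F-F_\star|^\nu\le m$ wherever $|F-F_\star|$ is sufficiently small.*

*Proof.* Let $m_0(s)$ be the infimum of $1$ and the values of $m$ on $\{|F-F_\star|=s\}$. If $m_0(s)=O(s)$, choose a definable curve with $|F-F_\star|=s$ and $m=O(s)$. Then $\|sY'(s)\|\ge c$, contrary to (2.2) with $q=0$. Thus $m_0(s)\asymp s^q$ with $q<1$. ∎

The following is a quantitative form of the finiteness of characteristic exponents in [10].

**Lemma 2.4.** *Suppose $P>0$, $m\ge0$, $\|Y\|\le CR$ and $|dP|\le Cm\|dY\|$ on $S$. Put $b_l=\log(R^l/P)$.*

(i) *There are a finite set $\Lambda\subset\mathbb K$ and $a>0$ such that, near the end,*
$$\min\Big\{1,\frac{P}{Rm}\Big\}\le C\sum_{l\in\Lambda}e^{-a|b_l|},$$
*where the left side is $1$ if $m=0$.*

(ii) *For $l\in\mathbb K\setminus\{0\}$ and $B>0$, we have $P\le CRm$ near the end of $\{|b_l|\le B\}$.*

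*Proof.* (i) Let $\varphi(R,P)$ be the supremum of the left side over the points of $S$ with the given values of $R$ and $P$. Set $\varphi=0$ if there are none. Where $\varphi>0$, choose definably such a point with $P/(Rm)\ge\varphi/2$.

For fixed $R$ we have $1\le Cm\|\partial_PY\|$, and therefore $\varphi/P\le C\|\partial_PY\|/R$. Each coordinate of $Y/R$ is bounded and has a uniformly bounded number of monotone pieces. Hence
$$\int_0^\infty\varphi(R,P)\,\frac{dP}{P}\le C\qquad\text{for every }R.\tag{2.3}$$

Near the end, the pieces in (D3) are delimited by the graphs of finitely many positive definable functions of $R$. Let $\Lambda$ consist of $0$ and the exponents of these functions and of the nonzero centres $\zeta$. For large $W$, the region where all $|b_l|\ge W$ is a finite union of sectors in the coordinates $(\log R,\log P)$.

Each sector lies in one piece, and on it $|P-\zeta(R)|$ is comparable either to $P$ or to a power of $R$. Thus on each sector either $\varphi=0$, or $\log\varphi=\mathcal L+O(1)$ for a linear form $\mathcal L$. There are two kinds of sectors.

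* Between consecutive exponents $l,l'$, write $\mathcal L=-a_1|b_l|-a_2|b_{l'}|$. Since $\varphi\le1$, both coefficients are nonnegative. By (2.3), they are not both zero.
* On an outer sector, adjacent to only one exponent $l$, write $\mathcal L=-a_1|b_l|-a_2|\log R|$. Again $a_1,a_2\ge0$, and (2.3) forces $a_1>0$.

This proves the estimate on the sectors. Elsewhere it holds after enlarging $C$.

(ii) Along an arc in $\{|b_l|\le B\}$, formula (2.2) gives $(|l|+o(1))P=|RP'|\le C'mR$, with $C'$ independent of the arc. Apply Lemma 2.2 to $|l|-C'mR/P$. ∎

## 3. Algorithm and convergence analysis

### 3.1. Algorithm: iBPDCA

**Algorithm 1** ([14]). Choose $x^{-1}=x^0$, $\xi^0$, a kernel $\psi$ and $\beta,\tau>0$. For $k=0,1,\dots$, put $d^k=x^k-x^{k-1}$ and compute
$$\begin{aligned}
\widehat x^k&=x^k+\alpha_kd^k,\\
\xi^{k+1}&=\arg\min_\xi\Big\{g^*(\xi)-\langle\widehat x^k,\xi\rangle+\tfrac\beta2\|\xi-\xi^k\|^2\Big\},\\
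x^{k+1}&\in\arg\min_x\Big\{f(x)+h^+(x)-\langle\xi^{k+1}+\nabla h^-(\widehat x^k),x\rangle+\tau\mathscr B_\psi(x,\widehat x^k)\Big\}.
\end{aligned}$$

We consider any infinite sequence generated in this way. Put
$$\Theta(x,\xi)=f(x)+h(x)+g^*(\xi)-\langle x,\xi\rangle\ge\Phi(x),\qquad \chi=\tau\psi+h^-.$$
Then $x^{k+1}$ minimizes $\Theta(\cdot,\xi^{k+1})+\mathscr B_\chi(\cdot,\widehat x^k)$.

**Remark 3.1.** The proof of [14, Lemma 3.2] multiplies an upper bound for $\|x^{k+1}-\widehat x^k\|^2$ by a negative coefficient. The resulting parameter rule is not sufficient for convergence.

For $\psi=\frac12\|\cdot\|^2$ and $h^-=0$, that rule allows $\tau=\beta=1$ and $\alpha_k\equiv1$: take $\epsilon=1/7$ and $\alpha_{\min}=1/2$ there. On $\mathbb R^2=\mathbb C$, let
$$f=g=0,\qquad h^+(x)=K\frac{|x^8-1|^2}{1+|x^8-1|^2},\qquad x^0=\frac{3-i}2.$$
As $K\to\infty$, the $x$-step tends to the projection onto the eighth roots of unity, locally uniformly where this projection is unique. The projection of $x^0$ is $1$. The projections of $2-x^0$ and of $2-e^{-i\pi/4}$ both equal $e^{i\pi/4}$. By induction, for large $K$ each $x^k$ with $k\ge1$ is close to $e^{i(k-1)\pi/4}$. The data are semialgebraic and the run is bounded, but it does not converge.

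### 3.2. Convergence analysis

Assumptions 1 and 2 hold throughout. Assumption 3 is needed only for the convergence of the rescaled sequence.

**Assumption 1.** The function $f$ is proper and lower semicontinuous, $g$ is finite and convex, and $h^\pm,\psi$ are $C^1$. The functions $f,g,h$ are definable.

**Assumption 2.** The function $\chi$ is $\rho_\chi$-strongly convex with $\rho_\chi>0$, and $\nabla\chi$ is $L_\chi$-Lipschitz. Moreover, $0\le\alpha_k\le\bar\alpha<1$ and
$$L_\chi\bar\alpha+\frac{\bar\alpha^2}{4\beta}<\varrho:=\frac{\rho_\chi+\rho_0}2.$$
Here $\rho_0$ is a strong convexity modulus of $f+h^++\tau\psi$ if this function is strongly convex, and $\rho_0=0$ otherwise.

**Assumption 3.** The function $\chi$ is definable, and $\alpha_k=\alpha+O(k^{-b_0})$ for some $\alpha$ and some $b_0>0$.

In the notation of [14], one may take $\rho_\chi=\tau\rho-L_h^-$ and $L_\chi=\tau L_\psi+L_h^-$ when $\tau\rho>L_h^-$. Assumption 3 covers the usual FISTA parameters capped at $\bar\alpha$.

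Choose $\beta'\in(0,\beta)$ with $\kappa_1:=L_\chi\bar\alpha/2+\bar\alpha^2/(4\beta')<\kappa_2:=\varrho-L_\chi\bar\alpha/2$, and put $\kappa=(\kappa_1+\kappa_2)/2$. Young's inequality gives $\sigma>0$ such that, for all $s_1,s_2,s_3\ge0$,
$$\bar\alpha s_1s_2-\beta s_2^2+L_\chi\bar\alpha s_1s_3-\varrho s_3^2\le\kappa(s_1^2-s_3^2)-\sigma(s_1^2+s_2^2+s_3^2).\tag{3.1}$$

We use the merit function
$$E(\omega,d)=\Theta(\omega)+\kappa\|d\|^2.$$
A *step* is one iteration from an arbitrary $(\omega,d)$ with $E(\omega,d)<\infty$, using $\widehat x=x+\alpha'd$ for some $\alpha'\in[0,\bar\alpha]$. We denote its output by $\omega^+=(x^+,\xi^+)$ and write
$$d^+=x^+-x,\qquad E^+=E(\omega^+,d^+),\qquad z^+=\widehat x-\beta(\xi^+-\xi)\in\partial g^*(\xi^+).$$

**Lemma 3.2.** *For every step and every $\bar\omega=(\bar x,\bar\xi)$,*
$$\Theta(\omega^+)\le\Theta(\bar\omega)+\langle z^+-\bar x,\xi^+-\bar\xi\rangle+\langle\nabla\chi(\widehat x)-\nabla\chi(\bar x),x^+-\bar x\rangle-\varrho\|x^+-\bar x\|^2.\tag{3.2}$$
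*Moreover,*
$$E-E^+\ge\sigma\big(\|d\|^2+\|\omega^+-\omega\|^2\big),\tag{3.3}$$
$$w^+:=\big(\nabla\chi(\widehat x)-\nabla\chi(x^+),\ z^+-x^+\big)\in\widehat\partial\Theta(\omega^+).\tag{3.4}$$

*Proof.* Minimality of $x^+$ gives
$$\Theta(\omega^+)\le\Theta(\bar x,\xi^+)+\mathscr B_\chi(\bar x,\widehat x)-\mathscr B_\chi(x^+,\widehat x)-\tfrac{\rho_0}2\|x^+-\bar x\|^2.$$
The difference of Bregman distances equals $\langle\nabla\chi(\widehat x)-\nabla\chi(\bar x),x^+-\bar x\rangle-\mathscr B_\chi(x^+,\bar x)$. Convexity of $g^*$ gives $\Theta(\bar x,\xi^+)\le\Theta(\bar\omega)+\langle z^+-\bar x,\xi^+-\bar\xi\rangle$. This proves (3.2). Taking $\bar\omega=\omega$ and using (3.1) gives (3.3). The optimality conditions of the two subproblems give (3.4). ∎

Thus $E_k:=E(\omega^k,d^k)$ is nonincreasing. If its limit is finite, we subtract a constant from $f$ to make the limit zero. If then some $E_k=0$, the run is eventually constant at a critical point. We set this case aside, so that either $0<E_k\downarrow0$ or $E_k\downarrow-\infty$.

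Let $\mathcal S$ be the set of triples $(\omega,d,\omega^+)$ for which $E\ge E^+$ are finite, both have the eventual sign of $E_k$, and
$$\|d\|+\|\omega^+-\omega\|+\operatorname{dist}\big(0,\widehat\partial\Theta(\omega^+)\big)\le C_0m,\qquad m:=\sqrt{E-E^+}.$$
This set is definable. By Lemma 3.2, it contains all late steps of the run if $C_0$ is large. Put $P=\max\{|E|,|E^+|\}$ and $Y=(\omega^+,d^+,m)$. Since $E^+=\Theta(\omega^+)+\kappa\|d^+\|^2$ and $E=E^++m^2$, formula (2.1) gives
$$|dP|\le Cm\|dY\|\quad\text{on }\mathcal S.\tag{3.5}$$

We first recover the conclusion of [14] by the standard argument of [1].

**Lemma 3.3.** *Either $\|x^k\|\to\infty$, or $\{\omega^k\}$ has finite length and its limit satisfies $\xi^\star\in\partial g(x^\star)\cap(\partial f(x^\star)+\nabla h(x^\star))$.*

*Proof.* Suppose $\{x^k\}$ has a bounded subsequence. Since $E_k\ge\Phi(x^k)$, the limit of $E_k$ is finite. Thus $E_k\downarrow0$ and $z^k-x^k\to0$. Because $\xi^k\in\partial g(z^k)$, there is $M$ such that $\|\omega^k\|\le M$ infinitely often.

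Apply Lemma 2.3 on $\mathcal S\cap\{\|\omega\|\le M+1,\ E\le1\}$. For large $k$ with $\|\omega^k\|\le M+1$, it gives $E_k^\nu\le Cm_k$, and hence
$$\|\omega^{k+1}-\omega^k\|\le Cm_k^2E_k^{-\nu}\le C\big(E_k^{1-\nu}-E_{k+1}^{1-\nu}\big).$$
Start at a late index with $\|\omega^k\|\le M$. By induction, the run stays in the ball of radius $M+1$ and has finite length.

Now (3.2) with $\bar\omega=(x^\star,\xi^{k+1})$ and lower semicontinuity give $f(x^k)\to f(x^\star)$. Passing to the limit in the optimality conditions completes the proof. ∎

Let $\omega^\star$ be the limit of the run if it exists, and any point of the graph of $\partial g$ otherwise. Subtract $g(x^\star)+\langle\xi^\star,\cdot-x^\star\rangle$ from both $f$ and $g$, move the origin to $\omega^\star$, and subtract an affine function from $\chi$. Up to this translation, $\Theta$ and the iteration are unchanged. We may therefore assume
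$$\omega^\star=0,\qquad g\ge g(0)=0,\qquad \chi(0)=0,\qquad\nabla\chi(0)=0.\tag{3.6}$$
Put $P_k=|E_k|$ and $R_k=(\|\omega^k\|^2+P_k)^{1/2}$. Then $R_k\to0$ or $R_k\to\infty$, which fixes the end.

**Lemma 3.4.** *There is $l\in\mathbb K\setminus\{0\}$ with $P_k\asymp R_k^l$. If $l=2$, then $P_k$ decreases or increases at least geometrically. If $l\neq2$, then $R_k^{l-2}\to0$ and*
$$\|\omega^k\|\asymp k^\gamma,\qquad P_k\asymp k^{2\gamma-1},\qquad\gamma=\frac1{2-l}.\tag{3.7}$$

*Proof.* For the $k$-th step, let $(j,j')=(k,k+1)$ if $E_k\downarrow0$, and $(j,j')=(k+1,k)$ otherwise. Thus $P_j\ge P_{j'}$. Correspondingly, define $R^2$ on $\mathcal S$ as $\|\omega\|^2+P$ or as $\|\omega^+\|^2+P$. Then $\|Y\|\le CR$, so Lemma 2.4 applies. We add $2$ to $\Lambda$ and put
$$b_l(k)=\log(R_k^l/P_k),\qquad \eta_k=m_k^2/P_j\le1.$$
Note that $b_2\ge0$, $\log(P_j/P_{j'})\ge\eta_k$, and
$$|R_{k+1}-R_k|\le\|\omega^{k+1}-\omega^k\|+\big|\sqrt{P_{k+1}}-\sqrt{P_k}\big|\le Cm_k.\tag{3.8}$$

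Fix a large $W$, and call $j$ *regular* if $|b_l(j)|\ge W$ for all $l\in\Lambda$. For late regular $j$, Lemma 2.4(i) and the identity $m_k/R_j=\eta_kP_j/(R_jm_k)$ give
$$\Big|\log\frac{R_{j'}}{R_j}\Big|\le C\eta_k\sum_{l\in\Lambda}e^{-a|b_l(j)|},\qquad b_l(j')\ge b_l(j)+\frac{\eta_k}2\quad(l\in\Lambda).\tag{3.9}$$
Also $m_k/R_j\le e^{-b_2(j)/2}$. Hence $b_2(j)\ge W$ implies $b_l(j')\ge b_l(j)-1$ for all $l\in\Lambda$.

Fix $B$ with $[B,B+1]\cap(-W,W)=\emptyset$. Since $|b_l-b_{l'}|\to\infty$ for $l\ne l'$, every late $j$ with $b_l(j)\in[B,B+1]$ is regular. Consequently, for late $j$,
$$b_2(j)\ge W\ \text{ and }\ b_l(j)\ge B\quad\Longrightarrow\quad b_l(j')\ge B.\tag{3.10}$$
Either $j'=j+1$ for all steps or $j'=j-1$ for all steps. Taking $l=2$ and $B=W$, we see that the inequality $b_2\ge W$ is eventually true or eventually false. If it is eventually false, $b_2$ is bounded. Otherwise, (3.10) shows that each inequality $b_l\ge B$ is eventually true or eventually false. Then each $b_l$ is bounded or tends to $\pm\infty$.

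Suppose no $b_l$ is bounded. Then all late indices are regular. By the second inequality in (3.9), the numbers $\eta_k$ for which $b_l(j)$ lies in a given unit interval sum to at most $3$. The first inequality then shows that $\log R_k$ converges, a contradiction.

Thus $P_k\asymp R_k^l$ for some $l$. We have $l\ne0$ because $P_k$ tends to $0$ or to $\infty$. Lemma 2.4(ii) now gives
$$|P_k-P_{k+1}|=m_k^2\ge cP_j^2/R_j^2.\tag{3.11}$$
For $l=2$, this says $P_{j'}\le(1-c)P_j$.

Let $l\ne2$. Since $P_k\le R_k^2$, we have $R_k^{l-2}\to0$. Hence $\|\omega^k\|/R_k\to1$, $R_{k+1}/R_k\to1$ and $P_{k+1}\asymp P_k$. The sequence $P_k^{2/l-1}\asymp R_k^2/P_k$ is increasing, and by (3.11) its increments are at least $c$. Thus $R_k^2/P_k\ge ck$.

Conversely, for large $k$ let $i<k$ be the last index with $|\log(R_i/R_k)|\ge\log2$. Then $R_i\asymp R_k$ and $P_i\asymp P_k$. By (3.8) and the Cauchy-Schwarz inequality,
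$$R_k/2\le C(m_i+\dots+m_{k-1})\le C\sqrt{k|P_i-P_k|}\le C\sqrt{kP_k}.$$
Therefore $R_k^2/P_k\asymp k$, which proves (3.7). ∎

We next construct a merit function for the rescaled motion. Suppose that Assumption 3 holds and $l\ne2$. From now on $R:=\|\omega\|$, so that $R^{l-2}=\varepsilon^{|l-2|}$.

Let $\mathcal T$ be the definable set of steps, each recorded with its parameter $\alpha'$ and a vector $z\in\partial g^*(\xi)$, that satisfy
$$\begin{gathered}
C_1^{-1}R^l\le|E|,|E^+|\le C_1R^l,\qquad\|z-x\|\le C_1R^{l/2},\qquad|\alpha'-\alpha|\le\varepsilon^{a_0},\\
E-E^+\le C_1R^{l/2}\big(\|d\|+\|\omega^+-\omega\|\big).
\end{gathered}\tag{3.12}$$
For large $C_1$ and small rational $a_0>0$, all late steps of the run belong to $\mathcal T$, with $z=z^k$. The first line follows from Lemmas 3.2 and 3.4. For the second, apply (3.2) to step $k-1$ with $\bar\omega=\omega^{k+1}$. This gives
$$\Theta(\omega^k)-\Theta(\omega^{k+1})\le C(m_{k-1}+m_k)\|\omega^{k+1}-\omega^k\|,$$
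and $m_{k-1}$, $m_k$, $\|d^k\|$ are all $O(R^{l/2})$.

Define the following functions of $(\omega,d)$:
$$Q=(1-\alpha)\big(\chi(x)+g^*(\xi)\big)+\frac\beta2\|\xi\|^2,\qquad\mu=-\frac{lE}{2Q},$$
$$H=\Theta(\omega)+\kappa\|d-\mu x\|^2,\qquad G=\frac H{Q^{l/2}}.$$
A superscript $+$ denotes their values at $(\omega^+,d^+)$. The deviation of a step from a dilation by $1+\mu$ is measured by
$$r_1=d-\mu x,\qquad r_2=\xi^+-(1+\mu)\xi,\qquad r_3=x^+-(1+\mu)x,$$
$$\theta^2=\sum_{i=1}^3\|r_i\|^2,\qquad t=\frac\theta{|\mu|R},\qquad\delta=\theta+|\mu|R.$$

By (3.6), $0\le g^*(\xi)\le\langle z,\xi\rangle$, and the same holds for $\xi^+,z^+$. Together with (3.3) and (3.12), this gives the following uniform estimates near the end of $\mathcal T$:
$$\begin{gathered}
Q\asymp Q^+\asymp R^2,\qquad|\mu|\asymp|\mu^+|\asymp R^{l-2},\qquad cR^{l-1}\le\delta\le CR^{l/2},\\
\|d\|+\|\omega^+-\omega\|\le C\delta,\qquad|H-E|+|H^+-E^+|\le CR^{l-1}\delta.
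\end{gathered}\tag{3.13}$$
In particular, $\delta=o(R)$ and $|G|\asymp1$.

**Lemma 3.5.** *There is $a>0$ such that, near the end of $\mathcal T$,*
$$G-G^+\ge|\mu|\,(ct^2-C\varepsilon^a),\tag{3.14}$$
$$|Q^+/Q-1-2\mu|\le C|\mu|\,(t+\varepsilon^a).\tag{3.15}$$

*Proof.* We work along an arbitrary arc in $\mathcal T$ and use Lemma 2.2 to obtain uniform estimates.

*Step 1: the radius.* Put
$$N=(N_1,N_2)=\big((1-\alpha)\nabla\chi(x),\ (1-\alpha)x+\beta\xi\big).$$
By (2.2), $R\omega'=\omega+o(R)$ and $RQ'=2Q+o(R^2)$. Computing $Q'$ by (2.1) and using $z=x+o(R)$, we obtain
$$\langle N,\omega\rangle=2Q+o(R^2).\tag{3.16}$$
The difference $g^*(\xi^+)-g^*(\xi)$ lies between $\langle z,\xi^+-\xi\rangle$ and $\langle z^+,\xi^+-\xi\rangle$. Hence
$$\begin{aligned}
Q^+-Q&=\langle N,\omega^+-\omega\rangle+o(R\delta)\\
&=2\mu Q+\langle N_1,r_3\rangle+\langle N_2,r_2\rangle+o(R\delta).
\end{aligned}\tag{3.17}$$
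By Lemma 2.2, the remainder is at most $\varepsilon^aR\delta$ in absolute value. Since $\|N\|\le CR$, this proves (3.15).

*Step 2: the comparison point.* Let $\bar\omega$ be the value of $\omega$ on the same arc at the parameter $(1+\mu)R$. Apply (2.2) to $\omega=O(R)$ and to $\Theta(\omega)=E-\kappa\|d\|^2=O(R^l)$. Since $|\mu|R^l=O(\delta^2)$ and $l\mu E=-2\mu^2Q$, we get
$$\bar\omega=(1+\mu)\omega+o(\delta),\qquad\Theta(\bar\omega)=\Theta(\omega)-2\mu^2Q+o(\delta^2).\tag{3.18}$$
Apply (2.2) also to $x$ and $\nabla\chi(x)$, which are $O(R)$. Since $\nabla\chi$ is Lipschitz,
$$\nabla\chi((1+s\mu)x)=(1+s\mu)\nabla\chi(x)+o(\delta)\qquad\text{for }s\in\{\alpha,1\}.$$
Now $\widehat x=(1+\alpha\mu)x+\alpha r_1+o(\delta)$. Therefore
$$\begin{gathered}
\|\nabla\chi(\widehat x)-\nabla\chi(\bar x)+\mu N_1\|\le L_\chi\alpha\|r_1\|+o(\delta),\\
z^+-\bar x=-\mu N_2+\alpha r_1-\beta r_2+o(\delta).
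\end{gathered}\tag{3.19}$$

Insert (3.18) and (3.19) in (3.2), noting that $\omega^+-\bar\omega=(r_3,r_2)+o(\delta)$. Inequality (3.1) with $s_i=\|r_i\|$ yields
$$\begin{aligned}
\Theta(\omega^+)-\Theta(\omega)\le{}&-\mu\big(2\mu Q+\langle N_1,r_3\rangle+\langle N_2,r_2\rangle\big)\\
&+\kappa\big(\|r_1\|^2-\|r_3\|^2\big)-\sigma\theta^2+o(\delta^2).
\end{aligned}$$
By (3.17), the first term on the right equals $-\mu(Q^+-Q)+o(\delta^2)$.

*Step 3: normalization.* We have $E-E^+=o(R\delta)$ by (3.12), and $Q^+-Q=O(R\delta)$ by (3.17). Thus $\mu^+-\mu=o(\delta/R)$ and $d^+-\mu^+x^+=r_3+o(\delta)$. Step 2 becomes
$$H^+-H+\mu(Q^+-Q)\le-\sigma\theta^2+o(\delta^2).$$
Moreover, $H^+=E+o(R\delta)$ by (3.13), and
$$(Q^+/Q)^{-l/2}=1-\frac{l(Q^+-Q)}{2Q}+O(\delta^2/R^2).$$
It follows that
$$Q^{l/2}(G^+-G)=H^+-H+\mu(Q^+-Q)+o(\delta^2)\le-\sigma\theta^2+o(\delta^2).$$
Lemma 2.2 replaces the last remainder by $\varepsilon^a\delta^2$. Finally, $\delta^2\le2\mu^2R^2(t^2+1)$ and $\mu^2R^2/Q^{l/2}\asymp|\mu|$, which gives (3.14). ∎

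The rescaled merit function also satisfies a Łojasiewicz inequality.

**Lemma 3.6.** *There is $a>0$ with the following property. For each $G_\star\in\mathbb R$ there is $\nu\in[1/2,1)$ such that*
$$|G^+-G_\star|^\nu\le C(t+\varepsilon^a)$$
*at all points of $\mathcal T$ where $\varepsilon$ and $|G^+-G_\star|$ are sufficiently small.*

*Proof.* It suffices to consider $\mathcal T_1=\mathcal T\cap\{t\le1\}$, where $\delta\asymp R^{l-1}$. Put $\Gamma=\Theta(\omega^+)/(Q^+)^{l/2}$. Then $|G^+-\Gamma|\le CR^{l-2}$. By (2.1), along every definable curve we have $\Gamma'=\langle v,(\omega^+)'\rangle$, where
$$v=(Q^+)^{-l/2}\Big(w^+-\frac{l\,\Theta(\omega^+)}{2Q^+}\widetilde N\Big),\qquad\widetilde N=\big((1-\alpha)\nabla\chi(x^+),\ (1-\alpha)z^++\beta\xi^+\big).$$

Along an arc in $\mathcal T_1$, we have $\Theta(\omega^+)/E\to1$, $Q^+/Q\to1$ and $\widetilde N=N+o(R)$. Formulas (3.4) and (3.19) give $\|w^++\mu N\|\le C\theta+o(\delta)$. Hence $R\|v\|\le Ct+o(1)$, with $C$ independent of the arc. Since $\Gamma$ is bounded, (2.2) also gives
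$$\langle v,\omega^+\rangle=R\Gamma'+o(1)=o(1).$$
By Lemma 2.2, there is a rational $a>0$ such that, near the end of $\mathcal T_1$,
$$R\|v\|\le Ct+\varepsilon^{2a},\qquad|\langle v,\omega^+\rangle|\le\varepsilon^{2a}.$$

Now take any definable curve in this region, not necessarily an arc. Writing $(\omega^+)'=R(\omega^+/R)'+\omega^+R'/R$, we obtain
$$|\Gamma'|\le(Ct+\varepsilon^{2a})\|(\omega^+/R)'\|+\varepsilon^{2a-1}|\varepsilon'|\le C(t+\varepsilon^a)\|Z'\|,$$
where $Z=(\omega^+/R,\varepsilon^a)$ is bounded. Lemma 2.3 gives the assertion for $\Gamma$. Since $|G^+-\Gamma|^\nu\le C\varepsilon^{|l-2|/2}$, it holds for $G^+$ after decreasing $a$. ∎

We can now state the main result, in the original coordinates.

**Theorem 3.7.** *Suppose that Assumptions 1 and 2 hold, and let $\{\omega^k\}$ be generated by Algorithm 1.*

(i) *Exactly one of the following occurs.*

* (a) *The sequence $\{\omega^k\}$ converges R-linearly to a point $\omega^\star$.*
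* (b) *For some $q>1$ and all large $k$, $\|x^k\|\ge q^k$ and $\Phi(x^k)\le-c\|x^k\|^2$.*
* (c) *There are $\gamma\in\mathbb K\setminus\{0,1/2\}$ and a point $\omega^\star$ such that $\|\omega^k-\omega^\star\|\asymp k^\gamma$ for large $k$. If $\gamma>0$, the point $\omega^\star$ is arbitrary.*

(ii) *In case (a), and in case (c) with $\gamma<0$, the run has finite length and $x^\star$ is critical for $\Phi$. If $\gamma>0$, then $\|x^k\|\to\infty$. If $\gamma>1/2$, then $\Phi(x^k)\le-ck^{2\gamma-1}$ for large $k$. In particular, $\inf\Phi>-\infty$ excludes both (b) and $\gamma>1/2$.*

(iii) *If Assumption 3 also holds, then in case (c) the sequence $u^k=k^{-\gamma}(\omega^k-\omega^\star)$ satisfies*
$$\sum_{k=1}^\infty\|u^{k+1}-u^k\|<\infty,\qquad\lim_{k\to\infty}u^k\ne0.$$
*Consequently, the unit vectors $(\omega^k-\omega^\star)/\|\omega^k-\omega^\star\|$, defined for large $k$, form a sequence of finite length.*

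*Proof.* (i) and (ii). An eventually constant run belongs to case (a). Otherwise, let $l$ be given by Lemma 3.4. If $l\ne2$, we obtain (c). If $l=2$ and $E_k\downarrow0$, then $\|\omega^k-\omega^\star\|^2\le CP_k$ gives (a).

Suppose $l=2$ and $E_k\downarrow-\infty$. Then $\Phi(x^k)\le-P_k\le-c\|x^k\|^2$. By lower semicontinuity and (D2), there is $p>0$ such that $\Phi(x)\ge-\|x\|^p$ for large $\|x\|$. The geometric growth of $P_k$ therefore gives (b).

The three cases are mutually exclusive. Statement (ii) follows from Lemma 3.3, formula (3.7), and $\Phi(x^k)\le E_k$.

(iii) We use the normalization (3.6). Along the run, $|\mu_k|\asymp1/k$ and $\varepsilon_k\asymp k^{-|\gamma|}$. Take $a$ valid in both Lemmas 3.5 and 3.6. Choose $b\in(0,1/2]$ with $2b<a|\gamma|$, and put $s_k=t_k+k^{-b}$.

By (3.14), the bounded sequence $G_k+k^{-2b}$ eventually decreases by at least $cs_k^2/k$ per step. Let $G_\star$ be its limit and put $J_k=G_k+k^{-2b}-G_\star$. Lemma 3.6 and $\nu\ge1/2$ give, for large $k$,
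$$J_k-J_{k+1}\ge c\,s_k^2/k,\qquad J_{k+1}^\nu\le Cs_k.$$
If $J_{k+1}\ge J_k/2$, then
$$s_k/k\le C(J_k-J_{k+1})J_k^{-\nu}\le C\big(J_k^{1-\nu}-J_{k+1}^{1-\nu}\big).$$
Otherwise, $s_k/k\le C\sqrt{J_k}\le C(\sqrt{J_k}-\sqrt{J_{k+1}})$. Summing gives
$$\sum_k s_k/k<\infty.\tag{3.20}$$

By the definition of $t_k$ and by (3.15),
$$\omega^{k+1}=(1+\mu_k)\omega^k+O(\|\omega^k\|s_k/k),\qquad\sqrt{Q_{k+1}}=\big(1+\mu_k+O(s_k/k)\big)\sqrt{Q_k}.$$
Hence $V_k:=\omega^k/\sqrt{Q_k}$ has finite length, and $\|V_k\|\asymp1$.

It remains to control the radius. Put $A_k=Q_k^{1-l/2}\asymp k$. By (3.13) and Lemma 3.6,
$$A_k\mu_k=-\frac l2\,\frac{E_k}{Q_k^{l/2}}=-\frac l2G_k+O(k^{-1/2})=-\frac l2G_\star+O(s_{k-1}).$$
Thus (3.15) gives
$$A_{k+1}-A_k=(2-l)A_k\mu_k+O(s_k)=A_\star+O(s_{k-1}+s_k),\qquad A_\star=\tfrac12l(l-2)G_\star.$$
For $D_k=A_k-A_\star k$, formula (3.20) implies $\sum_k|D_{k+1}-D_k|/k<\infty$. Interchanging the order of summation gives $\sum_k|D_k|/k^2<\infty$. Since
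$$\Big|\frac{D_{k+1}}{k+1}-\frac{D_k}k\Big|\le\frac{|D_{k+1}-D_k|}k+\frac{|D_k|}{k^2},$$
the sequence $A_k/k\asymp1$ has finite length.

Finally, $u^k=(A_k/k)^\gamma V_k$. Both factors have finite length and stay away from zero, which proves (iii). ∎

**Remark 3.8.** The following examples show the limits of the theorem. In each, $n=1$, $g=h^\pm=0$, $\psi(x)=x^2/2$, $\tau=\beta=1$ and $x^0=1$.

1. Every exponent $\gamma\in\mathbb K\setminus\{0,1/2\}$ occurs. Put $l=2-1/\gamma$ and $\alpha_k=0$. Take $f=|x|^l$ if $l>2$, $f=x^l$ on $(0,\infty)$ if $l<0$, and $f=-x^l$ on $[0,\infty)$ if $0<l<2$, with $f=+\infty$ elsewhere.
2. A limiting direction need not exist in case (a). For $f=x^2/2$ and $\alpha_k=1/2$, the recursion $4x^{k+1}=3x^k-x^{k-1}$ has nonreal characteristic roots.
3. The KŁ property cannot replace polynomially bounded definability. For the analytic convex function $f=e^{-x}$ and $\alpha_k=0$, one has $x^k\sim\log k$.

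## 4. Application to data completion

The two completion models in [14] have the form
$$\Phi(X)=\lambda\big(\mathcal N(X)-\|X\|_F\big)+\tfrac12\|\mathscr P_\Omega(X-M)\|_F^2.\tag{4.1}$$
Here $\lambda>0$, $\mathscr P_\Omega$ keeps the observed entries, and $\mathcal N$ is the matrix or tensor nuclear norm. We take $f=\lambda\mathcal N$ and $g=\lambda\|\cdot\|_F$, with $h^\pm$ and $\psi$ quadratic. All data are semialgebraic.

**Corollary 4.1.** *Under Assumptions 2 and 3, the dual sequence $\{\xi^k\}$ for (4.1) always converges. Either $X^k$ converges to a critical point as described in Theorem 3.7, or there are a rational $\gamma\in(0,1]$ and $U\ne0$ such that*
$$k^{-\gamma}X^k\to U,\qquad\mathscr P_\Omega U=0,\qquad\xi^k\to\lambda U/\|U\|_F.$$
*In the second alternative for matrices, $\gamma<1/2$ and $U$ has rank one.*

*Proof.* The bound $\Phi(X)\ge-\lambda\|X\|_F$ excludes case (b) and $\gamma>1$. Since $\|\xi^k\|_F\le\lambda$ for $k\ge1$, Theorem 3.7(iii) gives $k^{-\gamma}X^k\to U\neq0$ for a divergent run.

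The values $\Phi(X^k)$ are bounded above. Dividing by $k^{2\gamma}$ gives $\mathscr P_\Omega U=0$, and dividing by $k^\gamma$ gives $\mathcal N(U)\le\|U\|_F$. For matrices, the latter forces rank one, and $\Phi\ge0$ gives $\gamma<1/2$. Finally, $z^k-X^k=o(k^\gamma)$ by (3.12), and $\xi^k=\lambda z^k/\|z^k\|_F$ for large $k$. ∎

We now show that divergent runs occur in both models. By (2.1) and definable choice, $\Theta$ takes finitely many values on $\{0\in\widehat\partial\Theta\}$. Since $f$ is convex, $\Phi$ has finitely many critical values. If $\xi^0\in\partial g(X^0)$, then $E_0=\Phi(X^0)$. Such a run cannot converge when $\Phi(X^0)$ is below all critical values.

### 4.1. Matrix completion

For $2\times2$ matrices, observe only $M_{12}=M_{21}=1$ and $M_{22}=0$. Every exact completion has determinant $-1$, so $\Phi>0$ everywhere. On the other hand,
$$\Phi\begin{pmatrix}s&1\\1&1/s\end{pmatrix}=\frac1{2s^2}.$$
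For large $s$, the run starting from this matrix is therefore unbounded.

### 4.2. Tensor completion

In [14], $\mathcal N$ is the average of the nuclear norms of the Fourier slices. Suppose that some tube has two unobserved entries. Let $U$ equal $1$ at those entries and $0$ elsewhere. The Fourier coefficients of that tube have mean square modulus $2$, and one of them equals $2$. Their moduli are not constant, so $\mathcal N(U)<\sqrt2=\|U\|_F$. Hence $\Phi(sU)\to-\infty$ as $s\to\infty$. The lower-boundedness hypothesis of [14] then fails, while Corollary 4.1 still applies.

## 5. Conclusion

For data definable in a polynomially bounded o-minimal structure, we classified all runs of iBPDCA under an explicit bound on the inertia, without assuming bounded iterates or a lower bound on the objective. Outside the two geometric regimes, each run has an exact power order. Under Assumption 3, it also has an asymptotic direction, and finite length persists after rescaling by that power. We do not claim that the inertia bound is optimal, and the analysis does not cover parameters $\alpha_k\to1$.
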